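\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\val}{\mathsf{val}}
\tikzset{ver/.style={circle,draw,minimum size=17pt,inner sep=0pt},
 sub/.style={rectangle,draw,rounded corners,minimum width=1.2cm,minimum height=.8cm},
 del/.style={rectangle,draw,dashed}}

\title{Pure Equilibria in Discounted Sum Games Can Need\\
Shared Memory Linear in the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory a turn-based discounted sum game needs in order to have any
pure Nash equilibrium at all. Memory is counted as the number of states of one
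automaton that is shared by all players and also implements their reactions to
deviations. Memoryless equilibria are known not to exist in general, while one state
per player is enough. We show that this upper bound is tight up to a factor of four:
for every discount factor and every $k\ge2$, there is a $k$-player game with a single
start vertex in which every pure Nash equilibrium needs more than $k/4$ shared states.
The same bounds hold for leader equilibria with $k$ followers. As a consequence, for
every fixed memory bound and rational discount factor, it is NP-complete to decide
whether a pure equilibrium within this bound exists, even without a constraint on the
payoffs.
\end{abstract}

\section{Introduction}

In a discounted sum game \cite{Sha53}, several players push a token through a finite
directed graph. The owner of the current vertex picks the next edge, each edge pays a
reward to each player, and later rewards count geometrically less than earlier ones.
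Figure~\ref{fig:two} shows a small example. A strategy profile is a Nash equilibrium if
nobody gains by deviating alone. In a leader strategy profile, this is required of all
players except a designated leader.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth]
\node[ver] (u) at (0,0) {$u$};
\node[ver] (v) at (4,0) {$v$};
\node[ver] (z) at (2,-1.5) {};
\draw (-.9,0) -- (u);
\path (u) edge[bend left=12] (v) (v) edge[bend left=12] (u)
 (u) edge node[below left] {$(-1,R)$} (z)
 (v) edge node[below right] {$(-R,1)$} (z)
 (z) edge[loop below] (z);
\end{tikzpicture}
\caption{Player $x$ owns $u$ and player $y$ owns $v$. Each can stop the game. Rewards
are in the order $(x,y)$, unlabelled edges pay nothing, and $R$ is large.}
\label{fig:two}
\end{figure}

Gupta, Schewe, and Wojtczak \cite{GSW15} study pure equilibria that are implemented by
an automaton with a bounded number of states. They observe that such equilibria can
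fail to exist when there is only one state. They therefore pass from this
\emph{classic} memory model to \emph{compliance memory}, which counts only the states
in use while nobody has deviated. The states left out of the count record who has
deviated, and there is one for each follower.

This raises the question of whether those states are needed. They are clearly used by
the standard construction. But if any equilibrium will do, we are free to choose one
in which few players are tempted to deviate, or in which one threat deters many of
them. It is conceivable that a single bit always suffices. We show that there are games
in which no such saving is possible beyond a constant factor.

\subsection{Related Work}

Two-player zero-sum discounted games with alternating control have optimal positional
strategies \cite{Sha53,ZP96}. Fink \cite{Fin64} proved that multi-player discounted
games have memoryless equilibria in \emph{mixed} strategies, so our question is
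specific to pure ones.

Equilibria that are enforced by threats go back to repeated games \cite{Fri71}, where
Abreu \cite{Abr88} uses one punishment for each player. Thuijsman and Raghavan
\cite{TR97} use threats in stochastic games with perfect information. Brihaye, De Pril,
and Schewe \cite{BDS13} obtain equilibria with small memory for a class of games that
includes ours, and Le Roux and Pauly \cite{LP16} give general conditions for the
existence of finite memory equilibria. For reachability, safety, and shortest-path
games, Main \cite{Mai24} shows that every equilibrium can be matched or improved with
memory quadratic in the number of players. Feinstein and Kupferman \cite{FK26} study
how memory affects rational synthesis.

On the negative side, games without positional equilibria are known for several kinds
of payoffs \cite{Gur88,GO14,GSW15}, and Alluwaym, Main, and Schewe \cite{AMS26} have
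recently studied when memoryless equilibria exist for qualitative objectives. Larger
lower bounds are known when the outcome of the equilibrium is constrained
\cite{Mai24}, or when the objective of a single player already requires memory
\cite{LP16}. For the mere existence of a pure equilibrium in discounted sum games, we
know of no earlier lower bound above two states.

The game in Figure~\ref{fig:two} is a discounted version of the example of Solan and
Vieille \cite{SV03} of an undiscounted game without a subgame perfect equilibrium. Our
construction nests copies of it.

\subsection{Results}

Let $\mu_\lambda(k)$ be the least $m$ such that every $k$-player discounted sum game
with discount factor $\lambda$ has a pure Nash equilibrium with at most $m$ shared
memory states. Our main result (Theorem~\ref{thm:main}) is that
\[
 \left\lfloor\frac{k+6}{4}\right\rfloor\ \le\ \mu_\lambda(k)\ \le\ k
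 \qquad\text{for all $k\ge 2$ and all $\lambda\in(0,1)$.}
\]
In particular, one bit is not enough for six players, and $m$ states are not enough for
$4m-2$ players. The upper bound is a small variation of the known construction
(Section~\ref{sec:upper}). Our contribution is the lower bound
(Sections~\ref{sec:games} and~\ref{sec:lower}). It makes no assumption on the outcome
of the equilibrium or on how deviations are punished.

The same bounds hold for leader equilibria with $k$ followers
(Corollary~\ref{cor:leader}). One state of compliance memory always suffices for
existence, so the worst-case gap between the two memory models of \cite{GSW15} is
linear in $k$ already for this question. In Section~\ref{sec:np}, we deduce that the
existence of a pure equilibrium with $m$ shared states is NP-complete for every fixed
$m$ and rational $\lambda$.

\section{Preliminaries}

A \emph{multi-player discounted sum game} (MDSG) consists of a finite set $P$ of
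players, a finite directed graph $(V,E)$ in which every vertex has an owner in $P$ and
an outgoing edge, reward functions $t_p:E\to\mathbb Q$ for $p\in P$, a discount factor
$\lambda\in(0,1)$, and a start vertex. The \emph{payoff} of player $p$ on an infinite
path $\rho=e_0e_1\ldots$ is
\[ r_p(\rho)=\sum_{i\ge0}\lambda^i\,t_p(e_i). \]
We say that $e_i$ is taken at \emph{step} $i$. In \cite{GSW15}, the start vertex may be
drawn from a distribution. Our lower bound does not need this, and our upper bound
holds for all start vertices at once.

A (pure) \emph{strategy} of $p$ assigns an outgoing edge to every history that ends in
a vertex of $p$. A \emph{strategy profile} consists of one strategy for each player.
Its \emph{outcome} is the path that it produces from the start vertex. All strategies
below are pure.

\begin{definition}[equilibria]
A profile is a \emph{Nash equilibrium} if no player can increase her payoff by changing
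only her own strategy. It is \emph{subgame perfect} if this holds after every history.
Given a player called the leader, a profile is a \emph{leader strategy profile} if none
of the other players, the followers, can increase her payoff in this way. A
\emph{leader equilibrium} for a class of profiles is a leader strategy profile that
maximises the payoff of the leader among those in the class.
\end{definition}

Since $\lambda>0$, a player who can improve her payoff on a suffix of the outcome can
also improve her overall payoff. We therefore always compare payoffs from the point of
deviation onwards.

\begin{definition}[shared memory]
A profile $\sigma$ has \emph{$m$ states} if it is given by a set $M$ of size $m$, an
initial state, a total update function $\mathcal M:M\times E\to M$, and a usage
function $\mathcal U:M\times V\to E$. In state $q$ at vertex $v$, the owner of $v$ is
to take the outgoing edge $\mathcal U(q,v)$. When an edge $e$ is taken, prescribed or
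not, the state becomes $\mathcal M(q,e)$.
\end{definition}

This is the classic memory model of \cite{GSW15}. A deviating player may use any
strategy. A \emph{$\sigma$-path} from $v$ is the infinite path that results from
starting at $v$ in some state and following $\mathcal U$ forever. There are at most $m$
such paths from each vertex, and our lower bound counts them.

\begin{theorem}[\cite{Sha53,ZP96}]\label{thm:zero}
For every MDSG and player $p$, there are a function $\val_p:V\to\mathbb R$, a
positional strategy $\alpha_p$ of $p$, and a tuple $\beta_p$ of positional strategies
of the other players with the following property. From every vertex $v$, all paths
consistent with $\alpha_p$ pay $p$ at least $\val_p(v)$, and all paths consistent with
$\beta_p$ pay $p$ at most $\val_p(v)$.
\end{theorem}

\section{Reward and punish strategy profiles}\label{sec:upper}

In this section, we prove the upper bound and show why it relies on threats that are
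not credible. The reward and punish profiles of \cite{TR97,BDS13,GSW15} can be
implemented with one state for compliance and one for each player. We save one state by
letting the last player play a best response.

\begin{lemma}\label{lem:upper}
Every $k$-player MDSG has a profile with $k$ states that is a Nash equilibrium from
every start vertex.
\end{lemma}

\begin{proof}
Let $P=\{1,\ldots,k\}$. Fixing $\alpha_1,\ldots,\alpha_{k-1}$ leaves a one-player game.
By Theorem~\ref{thm:zero}, player $k$ has a positional strategy $\gamma$ that is optimal
in it from every vertex. We use the states $0,\ldots,k-1$. In the initial state $0$, the
players follow $\alpha_1,\ldots,\alpha_{k-1},\gamma$. If a player $p<k$ deviates in
state $0$, the state changes to $p$ for good, and the players follow $\alpha_p$ and
$\beta_p$. There are no other changes of state.

Player $k$ cannot change the state, so she cannot improve on $\gamma$. If a player $p<k$
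first deviates at a vertex $v$, then the path from $v$ is consistent with $\beta_p$ and
pays her at most $\val_p(v)$. Complying pays her at least $\val_p(v)$.
\end{proof}

No such bound holds for credible threats, not even in the game from
Figure~\ref{fig:two}. There, $x$ would like to postpone her stop, but prefers stopping
to being stopped by $y$ in the next step. Player $y$ will wait a long time for $x$ to
stop, but not forever.

\begin{lemma}\label{lem:two}
If $R>\lambda^{-2m}$, then the game from Figure~\ref{fig:two} has no subgame perfect
profile with $m$ states.
\end{lemma}

\begin{proof}
Suppose that there is one. After every history, the prescribed play stops, since
otherwise $y$ receives $0$ at $v$ and could have $1$. It stops within $2m$ edges, since
otherwise a pair of a vertex and a state repeats. A prescribed play from $u$ is not
stopped by $y$, because $x$ would receive $-\lambda R<-1$ at her last move. Hence, by
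moving to $u$, player $y$ always obtains at least $\lambda^{2m}R>1$, and she is never
told to stop. But then $x$ gains by moving to $v$ when she is told to stop.
\end{proof}

An equilibrium with little memory thus has to hold in reserve a continuation that
rational players would not produce. We now build games in which many such continuations
must be available from the same vertex.

\section{Nested games}\label{sec:games}

In this section, we fix $\lambda\in(0,1)$ and $n\ge1$, and define a game $\mathcal G_n$
with the $2n$ players $x_1,y_1,\ldots,x_n,y_n$. We call $x_j$ and $y_j$ the players of
\emph{level} $j$. They play a version of the game from Figure~\ref{fig:two}, in which
both edges of the cycle pass through a copy of the game of the lower levels.

The idea is as follows. In an equilibrium, one of $x_j$ and $y_j$ has to be deterred.
An opening move of $y_j$ reveals which one, and steers the outcome into the copy
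through which the threat against this player has to pass. The outcome thus descends to
a vertex that is crossed by threats of all $n$ levels. A bonus for the lower levels
prevents most of these threats from being combined.

\paragraph{The graph.}
A \emph{module} is a graph with an \emph{entry} and a \emph{last vertex}. A module of
level $0$ is a single vertex, called a \emph{hub}, which has both roles. A module of
level $j\ge1$ (Figure~\ref{fig:module}) consists of two disjoint modules $X$ and $Y$ of
level $j-1$, a vertex $u$ owned by $x_j$, vertices $s$ and $v$ owned by $y_j$, and two
directed paths with $d_j$ vertices each, the \emph{front line} and the \emph{back line}.
Its entry is $s$, and its last vertex is the end of the back line. The end of the front
line has an edge to the entry of $X$, the last vertex of $X$ has an edge to $u$, and the
last vertex of $Y$ has an edge to $v$. The remaining edges of the module have names:
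\begin{itemize}
\item from $s$, the \emph{wait} edge leads to the beginning of the front line, and the
\emph{go} edge leads to the entry of $Y$;
\item from $u$, there is an \emph{$x$-jump} to every hub in $Y$, and the
\emph{$x$-stop} leads to the beginning of the back line;
\item from $v$, there is a \emph{$y$-jump} to every hub in $X$, and the
\emph{$y$-stop} leads to the beginning of the back line.
\end{itemize}
When we speak of the named edges \emph{of} a module, we do not include those of its
submodules. The \emph{core} of the module is $X\cup Y\cup\{u,v\}$. The two stop edges
are the only edges that leave the core.

The graph of $\mathcal G_n$ is a module of level $n$, together with an edge from its
last vertex to a new absorbing vertex with a self-loop. The start vertex is the entry.
All vertices without an owner so far have one outgoing edge, and we give them to $x_1$.

\begin{figure}[ht]
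\centering
\begin{tikzpicture}[->,>=stealth,font=\small]
\node[ver] (s) at (0,0) {$s$};
\node[del] (f) at (2.2,1.3) {front line};
\node[sub] (X) at (4.6,1.3) {$X$};
\node[sub] (Y) at (4.6,-1.3) {$Y$};
\node[ver] (u) at (8,1.3) {$u$};
\node[ver] (v) at (8,-1.3) {$v$};
\node[del] (b) at (10.8,0) {back line};
\draw (-.9,0) -- (s);
\draw (b) -- (12.3,0);
\path (s) edge node[above left] {wait} (f) (f) edge (X)
 (s) edge node[below left] {go} (Y) (X) edge (u) (Y) edge (v)
 (u) edge node[pos=.22,right] {\ $x$-jumps} (Y)
 (v) edge node[pos=.22,right] {\ $y$-jumps} (X)
 (u) edge node[above right] {$x$-stop} (b)
 (v) edge node[below right] {$y$-stop} (b);
\end{tikzpicture}
\caption{A module of level $j$. A jump may land on any hub of the submodule.}
\label{fig:module}
\end{figure}

\paragraph{The rewards.}
Let $N_j$ be the number of vertices in a module of level $j$, so that $N_0=1$. For
$j=1,\ldots,n$ in turn, we put
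\[
 \ell_j=n\,(2N_{j-1}+2),\qquad
 R_j=\left\lceil\frac{6}{(1-\lambda)\,\lambda^{3\ell_j}}\right\rceil ,
\]
and let $d_j$ be the least positive integer with
\begin{equation}\label{eq:delay}
 \lambda^{d_j}\,\frac{R_j^3}{1-\lambda}\le\frac1n .
\end{equation}
This determines $N_j=2N_{j-1}+2d_j+3$. Note that $\ell_j\ge4$ and $R_j\ge6$, that both
are monotone in $j$, and that
\begin{equation}\label{eq:big}
 \lambda^tR_j\ \ge\ \frac{6}{1-\lambda}\ >\ 6\qquad\text{for all }t\le3\ell_j .
\end{equation}
The edges of every module of level $j$ carry the following rewards. All other rewards
are $0$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & wait & $x$-jump & $y$-jump & $x$-stop & $y$-stop\\
\midrule
$x_j$ & $0$ & $0$ & $R_j$ & $-3$ & $-R_j$\\
$y_j$ & $-3$ & $-R_j^2$ & $0$ & $R_j^3$ & $-R_j$\\
each player of a level below $j$ & $0$ & $0$ & $0$ & $0$ & $R_j^3$\\
\bottomrule
\end{tabular}
\end{center}
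We call the last entry the \emph{bonus} of level $j$. A player of level $j$ receives
only rewards of level $j$ and bonuses of higher levels.

\paragraph{Two estimates.}
The front and back lines allow us to analyse one module at a time. Let $H$ be a module
of level $j\ge1$, let $p\in\{x_j,y_j\}$, and let $\rho$ be an infinite path that starts
at the entry or in the core of $H$. The \emph{local payoff} $\loc_p(\rho)$ is the
discounted sum of the rewards of $p$ up to and including the first wait or stop edge of
$H$ on $\rho$. If there is no such edge, it is $r_p(\rho)$. Only the named edges of $H$
contribute to it. We call $\rho$ \emph{clean above $H$} if, for every module $H'$ that
strictly contains $H$, the first stop edge of $H'$ on $\rho$, if there is one, is the
$x$-stop.

\begin{lemma}\label{lem:local}
We have $r_p(\rho)\ge\loc_p(\rho)-1$. If $\rho$ is clean above $H$, we also have
$r_p(\rho)\le\loc_p(\rho)+1$.
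\end{lemma}

\begin{proof}
A wait or stop edge of $H$ is followed by a line with $d_j$ vertices. The rewards of
level $j$ that are not counted in $\loc_p(\rho)$ are therefore paid at step $d_j$ or
later. By \eqref{eq:delay}, they contribute at most $1/n$ in absolute value. As bonuses
are positive, the first claim follows.

Now let $\rho$ be clean above $H$, and let $H'\supset H$ have level $i>j$. The path
starts in the core of $H'$, where no bonus of level $i$ is paid. If it leaves this core,
it does so by the $x$-stop and then traverses the back line of $H'$. All bonuses of
level $i$ are thus paid at step $d_i$ or later, and contribute at most $1/n$. Summing
over the levels $j,\ldots,n$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:time}
Let $\sigma$ have at most $n$ states, and let $\rho$ be a $\sigma$-path that starts in
the core of a module of level $j$. Every edge that $\rho$ takes during its initial stay
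in this core, including the edge that ends the stay, occurs among the first $\ell_j$
edges of $\rho$.
\end{lemma}

\begin{proof}
This is clear if one of the first $\ell_j$ edges leaves the core. Otherwise, the first
$\ell_j+1$ vertices lie in the core. There are at most $\ell_j$ pairs of a core vertex
and a state, so one of them repeats, and from then on $\rho$ only repeats earlier edges.
\end{proof}

\section{Equilibria in nested games}\label{sec:lower}

In this section, we prove the lower bound. In the next three lemmas, $\sigma$ is a Nash
equilibrium of $\mathcal G_n$ with at most $n$ states, and $\pi$ is its outcome. Every
suffix of $\pi$ is a $\sigma$-path. We first determine the shape of $\pi$.

\begin{lemma}\label{lem:end}
The outcome $\pi$ reaches the absorbing vertex.
\end{lemma}

\begin{proof}
Otherwise, let $H$ be a module of least level $j$ in which $\pi$ eventually stays. Hubs
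have no self-loops, so $j\ge1$. The entry and the lines of $H$ lie on no cycle within
$H$, so $\pi$ eventually stays in the core. By minimality, it stays neither in $X$ nor in
$Y$, and therefore alternates between $x$-jumps and $y$-jumps of $H$ forever.

Consider a suffix that starts at $v$ and stays in the core. On it, the only non-zero
rewards of $y_j$ are those of the $x$-jumps. By Lemma~\ref{lem:time} and \eqref{eq:big},
her payoff is at most $-\lambda^{\ell_j}R_j^2\le-6R_j$. By Lemma~\ref{lem:local}, taking
the $y$-stop instead gives her at least $-R_j-1$, which is more.
\end{proof}

From the entry of a module, every path proceeds to the entry of one of its two
submodules. The outcome therefore begins by descending through modules
$H_n\supset H_{n-1}\supset\cdots\supset H_0=\{c\}$, where $H_j$ has level $j$ and $c$ is
a hub. We fix these modules, and write $\pi_c$ for the suffix of $\pi$ from its first
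visit to $c$.

\begin{definition}[signature]
An infinite path from $c$ leaves $H_0,H_1,\ldots,H_h$ in this order, for some largest
$h\le n$. Its \emph{signature} is the word $w\in\{x,y\}^h$ whose $j$-th letter says
whether the first stop edge of $H_j$ on the path is the $x$-stop or the $y$-stop.
\end{definition}

\begin{lemma}\label{lem:outcome}
The signature of $\pi_c$ is $x^n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:end}, the signature has length $n$. Suppose that it contains a $y$,
and let $j$ be the position of the last one. Consider the first stop edge of $H_j$ on
$\pi$, which is a $y$-stop. By the choice of $j$, all suffixes of $\pi$ that start in
$H_j$ before this edge are clean above $H_j$. In the two cases below, all names refer to
$H_j$.

Suppose first that $\pi$ takes an $x$-jump before this $y$-stop, and consider the suffix
that begins with the last such jump. It runs through $Y$ to $v$ and stops there, since
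after a $y$-jump it would need another $x$-jump to return to $v$. By
Lemma~\ref{lem:time}, the local payoff of $x_j$ is $-\lambda^tR_j$ for some $t<\ell_j$.
By \eqref{eq:big} and Lemma~\ref{lem:local}, her payoff is at most $-5$. Taking the
$x$-stop instead of the jump has local payoff $-3$, and hence gives her at least $-4$.

Suppose now that there is no such $x$-jump. Then $\pi$ entered $Y$ by the go edge. On
the suffix that begins with this edge, the local payoff of $y_j$ is $-\lambda^tR_j$ for
some $t\le\ell_j$, so her payoff is at most $-5$. Taking the wait edge instead has local
payoff $-3$, and hence gives her at least $-4$.

In both cases, $\sigma$ is not a Nash equilibrium.
\end{proof}

We now show that every level needs a threat that starts at $c$, and that the signature
of this threat almost identifies the level.

\begin{lemma}\label{lem:threat}
For every $j\in\{1,\ldots,n\}$, there is a $\sigma$-path from $c$ whose signature has
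length $j-1$ or has its last $y$ at position $j$.
\end{lemma}

\begin{proof}
Names of vertices, edges, and submodules refer to $H_j$ unless stated otherwise. We
choose a player $p$ and a deviation according to the edge that $\pi$ takes on its first
visit to $s$.
\begin{description}
\item[Go.] Here $c\in H_{j-1}=Y$, and we let $p=x_j$. By Lemma~\ref{lem:outcome}, the
first stop edge of $H_j$ on $\pi$ is the $x$-stop. Instead of taking it, $p$ jumps to
$c$. She follows $\sigma$ afterwards.
\item[Wait.] Here $c\in H_{j-1}=X$, and we let $p=y_j$. Instead of taking the wait edge,
$p$ takes the go edge, follows $\sigma$ until the play reaches $v$, and jumps to $c$.
She follows $\sigma$ afterwards.
\end{description}
Let $\tau$ be the resulting path from the point of deviation. In both cases, the suffix
of $\pi$ that it replaces has local payoff $-3$ for $p$, and is clean above $H_j$ by
Lemma~\ref{lem:outcome}. That suffix pays $p$ at most $-2$ by Lemma~\ref{lem:local}.
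Since $\sigma$ is a Nash equilibrium, and by Lemma~\ref{lem:local} again,
\begin{equation}\label{eq:deter}
 r_p(\tau)\le-2\qquad\text{and}\qquad\loc_p(\tau)\le-1 .
\end{equation}
In the wait case, $\tau$ does reach $v$, as otherwise it stays in $Y$ and has local
payoff $0$. In both cases, $\tau$ thus consists of a prefix that ends with the jump to
$c$, followed by a $\sigma$-path $\rho$ from $c$. The prefix pays $p$ nothing and, by
Lemma~\ref{lem:time}, has at most $\ell_j+2\le2\ell_j$ edges. Let $w$ be the signature
of $\rho$. The following three facts prove the lemma.

\emph{The length of $w$ is at least $j-1$.} Otherwise $\rho$ stays in $H_{j-1}$, and
$\loc_p(\tau)=0$, contrary to \eqref{eq:deter}.

\emph{There is no $x$ at position $j$.} Suppose that there is. In the go case, $\rho$
starts in $Y$ and must take a $y$-jump before it can take the $x$-stop. The reward $R_j$
of this jump outweighs the later $-3$, which is the only negative term of
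$\loc_p(\tau)$. In the wait case, Lemma~\ref{lem:time} shows that $\tau$ takes the
$x$-stop by step $3\ell_j$, so \eqref{eq:big} gives
\[
 \loc_p(\tau)\ \ge\ \lambda^{3\ell_j}R_j^3-\frac{R_j^2}{1-\lambda}\ >\ 0 .
\]
In both cases, $\loc_p(\tau)$ is positive, contrary to \eqref{eq:deter}.

\emph{There is no $y$ at a position $i>j$.} Suppose that there is. As $c$ lies in the
core of $H_i$, Lemma~\ref{lem:time} shows that $\tau$ takes the $y$-stop of $H_i$ by
step $2\ell_j+\ell_i\le3\ell_i$. There, $p$ receives the bonus of level $i$. No reward of
$p$ is smaller than $-R_j^2\ge-R_i^2$, so \eqref{eq:big} gives
\[
 r_p(\tau)\ \ge\ \lambda^{3\ell_i}R_i^3-\frac{R_i^2}{1-\lambda}\ >\ 0 ,
\]
again contrary to \eqref{eq:deter}.
\end{proof}

Counting signatures now gives our main result.

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1)$. For every $n\ge1$, every pure Nash equilibrium of the $2n$-player
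game $\mathcal G_n$ needs at least $1+\lceil n/2\rceil$ shared memory states.
Consequently, $\lfloor(k+6)/4\rfloor\le\mu_\lambda(k)\le k$ for all $k\ge2$.
\end{theorem}

\begin{proof}
An equilibrium with more than $n$ states meets the bound, so let $\sigma$ have at most
$n$ states. A word satisfies the condition of Lemma~\ref{lem:threat} for at most two
values of $j$: one is determined by its length, and one by its last $y$. The $n$ paths
from that lemma therefore have at least $\lceil n/2\rceil$ different signatures. The
word $x^n$ satisfies the condition for no $j\le n$, and it is the signature of $\pi_c$.
Hence there are at least $1+\lceil n/2\rceil$ different $\sigma$-paths from $c$, and
$\sigma$ has at least that many states.

For $k$ players, take $n=\lfloor k/2\rfloor$ and add a player without vertices if $k$ is
odd. Then $1+\lceil n/2\rceil=\lfloor(k+6)/4\rfloor$. The upper bound is
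Lemma~\ref{lem:upper}.
\end{proof}

The lower bound does not depend on ties between payoffs. There are finitely many
profiles with at most $\lceil n/2\rceil$ states, each admits a strictly profitable
deviation, and the payoff of a path is continuous in the rewards and in $\lambda$. The
bound therefore survives all sufficiently small perturbations of these numbers.

\begin{corollary}\label{cor:leader}
Let $\lambda\in(0,1)$ and $k\ge2$. Every MDSG with $k$ followers has a leader
equilibrium for the class of pure profiles with at most $k$ shared states. Some MDSG
with $k$ followers and discount factor $\lambda$ has no pure leader strategy profile
with fewer than $\lfloor(k+6)/4\rfloor$ shared states.
\end{corollary}

\begin{proof}
Fix any positional strategy for the leader and apply Lemma~\ref{lem:upper} to the
remaining game. This gives a leader strategy profile in the class. As the class is
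finite, it contains a best one. For the second claim, add a leader without vertices to
the $k$-player game from Theorem~\ref{thm:main}.
\end{proof}

\section{Deciding the existence of bounded memory equilibria}\label{sec:np}

With compliance memory, an equilibrium always exists, and the NP-complete problem of
\cite{GSW15} asks for one that meets a payoff threshold. In this section, we show that
existence alone is hard in the classic model. We use the standard reduction with one
player for each literal \cite{Umm08,GSW15}, and replace the absorbing vertex that the
leader dislikes by a nested game.

\begin{theorem}\label{thm:np}
Fix $m\ge1$ and a rational $\lambda\in(0,1)$. It is NP-complete to decide whether an
MDSG with discount factor $\lambda$ and any number of players has a pure Nash
equilibrium with at most $m$ shared states. The same holds for leader strategy profiles.
\end{theorem}

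\begin{proof}
For membership, we guess the update and usage functions. The outcome is a lasso, so its
payoffs can be computed in polynomial time. The best deviation of a player is the value
of a one-player discounted game on $V\times M$, which is given by a linear program.

For hardness, let $C_1\wedge\cdots\wedge C_h$ be a 3SAT formula. We start from the fixed
game $\mathcal G_{2m-1}$, which has no Nash equilibrium with at most $m$ states by
Theorem~\ref{thm:main}. We add a selector and one player for each literal. The selector
owns new vertices $c_1,\ldots,c_{h+1}$, where $c_1$ is the start vertex and $c_{h+1}$ is
absorbing. For each literal $z$ of $C_i$, there is an edge from $c_i$ to a new vertex
$(i,z)$ owned by $z$. From $(i,z)$, one edge leads to $c_{i+1}$ and pays $-1$ to the
player $\neg z$, and another leads to the entry of $\mathcal G_{2m-1}$. All rewards not
yet specified are $0$.

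If the formula is satisfiable, let the selector pick a true literal in every clause, let
the literal players always move on to the next clause, and fix any positional choices in
$\mathcal G_{2m-1}$. Every player who owns a vertex on the outcome receives $0$, her
largest possible payoff. This is a Nash equilibrium with one state.

Conversely, consider a Nash equilibrium with at most $m$ states. Its outcome does not
enter $\mathcal G_{2m-1}$, since the automaton, started in its state at that moment,
would be a Nash equilibrium of that game. The outcome therefore selects a literal from
each clause. If it selected $z$ and later $\neg z$, then player $z$ would have a negative
payoff from her vertex onwards, and could obtain $0$ by entering $\mathcal G_{2m-1}$. The
selected literals are thus consistent, and the formula is satisfiable.

For leader strategy profiles, we omit the test for the leader in the first part and add
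a leader without vertices in the second.
\end{proof}

\section{Conclusions}

For every discount factor, the shared memory that guarantees a pure Nash or leader
equilibrium is linear in the number of players. The states that compliance memory leaves
out can therefore not be reduced by more than a constant factor in general, even if one
gives up optimality and accepts any equilibrium.

The lower bound is about exact equilibria, and necessarily so. If all rewards lie in
$[-1,1]$, then backward induction over the first $m$ steps uses $m$ states and leaves no
player a gain of more than $2\lambda^m/(1-\lambda)$, however many players there are.

Three questions remain open. Our bounds give $\mu_\lambda(2)=2$, but in general they
leave a factor of up to four. For fixed $\lambda$, the game $\mathcal G_n$ has
$2^{O(n\log n)}$ vertices, and we do not know whether games of polynomial size can force
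linear memory. Finally, if each player runs an automaton of her own, then
Theorem~\ref{thm:main} bounds only the product of their sizes. We do not know whether a
constant number of private states per player always suffices.

\begin{thebibliography}{99}\small

\bibitem{Abr88} D.~Abreu. On the theory of infinitely repeated games with discounting.
\emph{Econometrica} 56, 1988.

\bibitem{AMS26} M.~Alluwaym, J.~C.~A. Main, and S.~Schewe. Simple Nash equilibria for
qualitative multiplayer games. arXiv:2607.07151, 2026.

\bibitem{BDS13} T.~Brihaye, J.~De~Pril, and S.~Schewe. Multiplayer cost games with
simple Nash equilibria. \emph{LFCS}, 2013. arXiv:1210.3548.

\bibitem{FK26} Y.~Feinstein and O.~Kupferman. Memory requirements in non-zero-sum games.
\emph{CSL}, 2026.

\bibitem{Fin64} A.~M. Fink. Equilibrium in a stochastic $n$-person game.
\emph{J. Sci. Hiroshima Univ. Ser. A-I} 28, 1964.

\bibitem{Fri71} J.~W. Friedman. A non-cooperative equilibrium for supergames.
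\emph{Review of Economic Studies} 38, 1971.

\bibitem{GSW15} A.~Gupta, S.~Schewe, and D.~Wojtczak. Making the best of limited memory
in multi-player discounted sum games. \emph{GandALF}, 2015. arXiv:1410.4154.

\bibitem{Gur88} V.~Gurvich. A stochastic game with complete information and without
equilibrium situations in pure stationary strategies.
\emph{Russian Mathematical Surveys} 43, 1988.

\bibitem{GO14} V.~Gurvich and V.~Oudalov. On Nash-solvability in pure stationary
strategies of the deterministic $n$-person games with perfect information and mean or
total effective cost. \emph{Discrete Applied Mathematics} 167, 2014.

\bibitem{LP16} S.~Le~Roux and A.~Pauly. Extending finite memory determinacy to
multiplayer games. arXiv:1602.08912, 2016.

\bibitem{Mai24} J.~C.~A. Main. Arena-independent memory bounds for Nash equilibria in
reachability games. \emph{STACS}, 2024. Extended version: arXiv:2310.02142.

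\bibitem{Sha53} L.~S. Shapley. Stochastic games.
\emph{Proc. Natl. Acad. Sci. USA} 39, 1953.

\bibitem{SV03} E.~Solan and N.~Vieille. Deterministic multi-player Dynkin games.
\emph{Journal of Mathematical Economics} 39, 2003.

\bibitem{TR97} F.~Thuijsman and T.~E.~S. Raghavan. Perfect information stochastic games
and related classes. \emph{International Journal of Game Theory} 26, 1997.

\bibitem{Umm08} M.~Ummels. The complexity of Nash equilibria in infinite multiplayer
games. \emph{FoSSaCS}, 2008.

\bibitem{ZP96} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science} 158, 1996.

\end{thebibliography}
\end{document}
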